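# Safe Control via Certificates: A Short Proof for CPCTL Shielding

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning agent that must respect a safety specification can be placed behind a shield, which limits its choices. Ideally, the shield enforces the specification and still permits the best safe behavior. Hamel-De le Court, Ohlmann, and Belardinelli (2026) state both guarantees for SC², a shield for the nested specifications of Continuing PCTL (CPCTL). Their proof uses two augmented Markov decision processes and four translations of policies. It also imports a coherence theorem and an existence theorem from stochastic control on Borel spaces. We give a short, self-contained proof. It rests on one comparison lemma, which treats rewards and satisfaction probabilities alike, and on the compactness of a countable product. We obtain safety of the output policy, safety under sampling, and exact optimality of a deterministic memoryless shielded policy, for every CPCTL formula.

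## 1 Introduction

**Shielding under Nested Constraints.** Safe reinforcement learning asks for the largest reward compatible with a safety requirement. In CPCTL, that requirement may itself refer to future probabilities. For instance,

$$\mathbb P_{\ge 0.9}\big(\mathbf G\,\mathbb P_{\ge 0.6}(\mathbf G\,\neg\mathit{unsafe})\big)$$

asks that, with probability at least 0.9, the agent's chance of remaining safe never falls below 0.6. Because of the inner threshold, the outer probability is a discontinuous function of the policy. Even the existence of a best safe policy therefore needs an argument.

The SC² algorithm is due to Hamel-De le Court, Ohlmann, and Belardinelli (2026), whose paper we call HOB. It adds to the state one counter per path subformula, which promises a lower bound on the probability of that subformula. The agent may only make moves consistent with its promises. The main result of HOB (Theorem 6) is that the augmented process has a deterministic memoryless optimal policy, and that this policy projects to an optimal safe policy of the original process. Their Theorems 5 and 7 are the accompanying safety guarantees.

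**Main Contribution.** We prove all three theorems with one device. We label the history tree of a policy with promised probabilities and a promised reward, subject to one-step inequalities, and call the result a *plan*. The proof has three steps.

1. Promises that satisfy the one-step inequalities are kept.
2. Plans form a compact set, so each augmented state has a best plan.
3. Playing the first move of a best plan at each augmented state satisfies the one-step inequalities again. By step 1, this memoryless policy is optimal.

We use no result of HOB or its predecessors. Beyond the basic properties of Markov chains, we need only that a countable product of compact metric spaces is compact, and that a continuous function attains its maximum on a nonempty compact set.

### 1.1 Related Work

**Probabilistic Shielding.** Shields for reinforcement learning were introduced by Alshiekh et al. (2017). Shields that carry a risk budget in the state have been developed for avoidance (Hamel-De le Court, Belardinelli, and Goodall 2025), for expected costs (Hamel-De le Court, Ohlmann, and Belardinelli 2025), and for uncertain transition probabilities (Hamel-De le Court et al. 2026). Heck et al. (2026) study how permissive a probabilistic shield can be. These works do not treat nested probability operators.

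**Continuing PCTL.** The logic, the counters and the one-step inequalities come from Ohlmann, Hamel-De le Court, and Belardinelli (2025). The probability half of our Lemma 1 is a version of their coherence theorem. We prove it by the usual finite-horizon approximation of weak until (see Baier and Katoen 2008), which also underlies Theorem 7 of HOB. To our knowledge, HOB contains the only earlier proof of reward optimality for CPCTL. Our comparisons refer to its proceedings text, as we have not seen its supplementary material.

**Promised Values.** Two of our ideas come from the self-generation method of Abreu, Pearce, and Stacchetti (1990): locally consistent promises are kept, and one can pass to the limit in the local conditions. Chen and Blankenship (2002) use constraint thresholds as state variables. Compactness arguments are standard for constrained MDPs (Feinberg and Shwartz 1996), as is iterating a one-step inequality for discounted rewards (Blackwell 1965). Our contribution is to arrange these ideas so that one lemma handles nesting, projection and memoryless optimality.

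## 2 Preliminaries

This section fixes the models (Sec. 2.1) and the logic (Sec. 2.2). Inequalities between vectors or functions are pointwise.

### 2.1 Stochastic Models

**Markov Decision Processes.** Fix an MDP $\mathcal M=\langle S,A,P,s_0,AP,L,R\rangle$ and a discount factor $\gamma\in[0,1)$. The state set $S$ is finite or countable, each action set $A(s)$ is finite and nonempty, and the reward $R$ is bounded. An increasing affine change of $R$ preserves all comparisons of returns, so we assume $0\le R\le 1-\gamma$.

Write $\mathcal D(A(s))$ for the simplex of distributions on $A(s)$. For $\delta\in\mathcal D(A(s))$, put

$$R(s,\delta)=\sum_a\delta(a)R(s,a),\qquad \mathbb E_{s,\delta}[g(a,s')]=\sum_{a,s'}\delta(a)P(s'|s,a)\,g(a,s').$$

**Histories and Policies.** A *history* is a finite alternating sequence of states and available actions that begins and ends with a state. It need not have positive probability. The set $H_s$ of histories beginning at $s$ is countable. A *policy from $s$* assigns to each $h\in H_s$ a distribution $\pi(h)\in\mathcal D(A(s_h))$, where $s_h$ is the last state of $h$.

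**Chains.** A *chain* is a measurable space $X$ with a Markov kernel $Q$, a measurable map $x\mapsto s_x\in S$, and a measurable reward $r:X\to[0,1-\gamma]$. The point $x$ has label $L(s_x)$. We write $Qg(x)$ for the expectation of $g$ after one step from $x$. The *return* is

$$\rho=\sum_{n\ge0}\gamma^nQ^nr,$$

which takes values in $[0,1]$. A policy $\pi$ from $s$ induces the chain $\mathcal M_\pi$ on $H_s$ with

$$Q_\pi g(h)=\mathbb E_{s_h,\pi(h)}[g(has')],\qquad r_\pi(h)=R(s_h,\pi(h)).$$

### 2.2 Probabilistic and Temporal Specifications

The state formulas $\Psi$ and path formulas $\psi$ of CPCTL are

$$\Psi::=b\mid\neg b\mid\Psi\wedge\Psi\mid\mathbb P_{\ge q}(\psi),\qquad \psi::=\Psi_1\mathbf W_c\Psi_2,$$

where $b\in AP\cup\{\top,\bot\}$ and $q\in[0,1]$. We abbreviate $\Psi\,\mathbf W_c\bot$ to $\mathbf G\Psi$.

On a chain, literals and conjunctions have their usual meaning. A path *violates* $\Psi_1\mathbf W_c\Psi_2$ if it reaches a point that fails $\Psi_1$ without first visiting a point that satisfies $\Psi_1\wedge\Psi_2$. Let $p_\psi(x)$ be the probability that a path from $x$ does not violate $\psi$. Then $x\models\mathbb P_{\ge q}(\psi)$ means $p_\psi(x)\ge q$.

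Fix a formula $\Phi$, let $\mathcal{PF}$ be its set of path subformulas, and put $p=(p_\psi)_{\psi\in\mathcal{PF}}$. On $\mathcal M_\pi$ we write $p^\pi$ and $\rho^\pi$.

## 3 CPCTL Shielding: Certificates and Plans

We recall the problem and the shield, and then prove the four lemmas on which the theorems rest.

### 3.1 Problem Statement

A policy $\pi$ from $s_0$ is *safe* if $s_0\models\Phi$ in $\mathcal M_\pi$. The problem is to maximize $\mathcal R(\pi)=\rho^\pi(s_0)$ over the set $\Pi_\Phi$ of safe policies.

### 3.2 Augmentation

For a state $s$ and counters $\nu\in[0,1]^{\mathcal{PF}}$, the *canonical valuation* $\mu_\Psi(s,\nu)\in\{0,1\}$ of a state subformula $\Psi$ is defined as follows.

- For a literal, it is the truth value of the literal at $s$.
- For $\Psi_1\wedge\Psi_2$, it is $\mu_{\Psi_1}(s,\nu)\,\mu_{\Psi_2}(s,\nu)$.
- For $\mathbb P_{\ge q}(\psi)$, it is $1$ exactly when $\nu_\psi\ge q$.

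For $\psi=\Psi_1\mathbf W_c\Psi_2$ and $w\in[0,1]^{\mathcal{PF}}$, put

$$F_\psi(s,\nu,w)=\mu_{\Psi_1}(s,\nu)\cdot\max\big(\mu_{\Psi_2}(s,\nu),\,w_\psi\big),$$

and let $F=(F_\psi)_{\psi\in\mathcal{PF}}$. We use three properties.

- **(F1)** The maps $\mu_\Psi$ and $F_\psi$ are nondecreasing and upper semicontinuous in $(\nu,w)$. Indeed, the indicator of $\{\nu_\psi\ge q\}$ has both properties, and products and maxima of $[0,1]$-valued functions preserve them.
- **(F2)** $F_\psi$ depends on $\nu$ only through the counters of path formulas nested strictly inside $\psi$.
- **(F3)** For fixed $(s,\nu)$, the map $w\mapsto F_\psi(s,\nu,w)$ is $0$, $1$ or $w_\psi$. In particular, it is affine.

**Definition 1 (The shielded MDP).** Let $V(s)\subseteq[0,1]^{\mathcal{PF}}$ for each $s\in S$. The MDP $\hat{\mathcal M}_V$ has the following components.

- *States:* the pairs $(s,\nu)$ with $\nu\in V(s)$, labeled by $L(s)$.
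- *Initial states:* the states $(s_0,\nu)$ with $\mu_\Phi(s_0,\nu)=1$.
- *Actions at $(s,\nu)$:* the pairs $(\delta,\Lambda)$, with $\delta\in\mathcal D(A(s))$ and $\Lambda(a,s')\in V(s')$ for all $a\in A(s)$ and $s'\in S$, such that

$$\nu\le F\big(s,\nu,\mathbb E_{s,\delta}[\Lambda(a,s')]\big).\tag{1}$$

- *Transitions:* draw $a\sim\delta$, then $s'\sim P(\cdot|s,a)$, and move to $(s',\Lambda(a,s'))$.
- *Reward:* $R(s,\delta)$.

We call $V$ *inductive* if every state has an action. The *realizability set* is given by $V_\Phi(s)=\{p^\pi(s):\pi\text{ is a policy from }s\}$.

**Remark 1 (Reading of the original definitions).** This is Definition 11 of HOB, with the valuations omitted from the state because they are functions of $(s,\nu)$. We correct three slips in the printed text.

- Their Definition 11 lets every profile in $V(s_0)$ be initial. The condition $\mu_\Phi=1$ is necessary, since otherwise the agent could start from the profile of an unsafe policy.
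- That definition writes $\Lambda$ as a function of $s'$ alone. We use $\Lambda(a,s')$, as do their Definition 12, their proof of Theorem 4, and their implementation.
- Their Definition 4 of inductive sets is satisfied by the set of all profiles, contrary to their Lemma 1. We define inductiveness by the property it is meant to ensure, the absence of dead ends, and prove it for $V_\Phi$ in Lemma 4.

A policy $\tau$ of $\hat{\mathcal M}_V$ may use the history and may randomize. We require only that it induce a chain on its histories in which the counters are measurable. Borel policies do so. With the discrete $\sigma$-algebra, so does every policy whose distributions have countable support. Thus a deterministic policy is an arbitrary choice of available actions, as in HOB. We write $\hat{\mathcal R}(\tau,x)$ for the return of $\tau$ from the state $x$.

**Definition 2 (Projection).** Let $\tau$ be deterministic and let $x=(s,\nu)$ be a state. We lift each $h\in H_s$ to a history $\hat h$ of $\hat{\mathcal M}_V$ and define $\pi(h)$, by recursion. The history $s$ lifts to $x$. If $\tau(\hat h)=\alpha=(\delta,\Lambda)$, then $\pi(h)=\delta$, and $has'$ lifts to $\hat h\,\alpha\,(s',\Lambda(a,s'))$. The policy $\pi$ is the *projection of $\tau$ from $x$*.

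For memoryless $\tau$, the projection runs $\tau$ in $\mathcal M$ with the counters as memory. It is then the composition of the two projections of HOB.

### 3.3 Certificates

**Definition 3.** A *certificate* on a chain is a pair of measurable maps $u:X\to[0,1]^{\mathcal{PF}}$ and $v:X\to[0,1]$ such that, for every $x\in X$,

$$u(x)\le F\big(s_x,u(x),Qu(x)\big),\qquad v(x)\le r(x)+\gamma\,Qv(x).\tag{2}$$

The next lemma is the only place where we reason about infinite paths.

**Lemma 1 (Comparison).** *On any chain, $(p,\rho)$ is a certificate, and every certificate $(u,v)$ satisfies $u\le p$ and $v\le\rho$. In particular, $\mu_\Psi(s_x,u(x))=1$ implies $x\models\Psi$.*

*Proof.* Define monotone operators on measurable functions $g:X\to[0,1]$ by $T_0g=r+\gamma Qg$ and, for $\psi=\Psi_1\mathbf W_c\Psi_2$,

$$T_\psi g(x)=\begin{cases}0&\text{if }x\not\models\Psi_1,\\ 1&\text{if }x\models\Psi_1\wedge\Psi_2,\\ Qg(x)&\text{otherwise.}\end{cases}$$

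By the semantics, $\mu_\Psi(s_x,p(x))=1$ if and only if $x\models\Psi$. Hence, for every measurable $u:X\to[0,1]^{\mathcal{PF}}$,

$$F_\psi\big(s_x,p(x),Qu(x)\big)=T_\psi u_\psi(x).\tag{3}$$

Conditioning on the first step gives $p_\psi=T_\psi p_\psi$ and $\rho=T_0\rho$. By (3), $(p,\rho)$ is a certificate.

By induction on $n$, the number $T_\psi^n1(x)$ is the probability that the first $n$ points of a path from $x$ show no violation of $\psi$. Therefore $T_\psi^n1\to p_\psi$. Also $T_0^n1=\sum_{k<n}\gamma^kQ^kr+\gamma^n\to\rho$. For each of these operators $T$, the inequality $g\le Tg$ gives $g\le T^ng\le T^n1$. Letting $n\to\infty$,

$$g\le T_\psi g\ \Rightarrow\ g\le p_\psi,\qquad\quad g\le T_0g\ \Rightarrow\ g\le\rho.\tag{4}$$

Let $(u,v)$ be a certificate. Then $v\le\rho$ by (4). We prove $u_\psi\le p_\psi$ by induction on the nesting depth of $\psi$. If the claim holds for the formulas strictly inside $\psi$, then (2), (F1), (F2) and (3) give

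$$u_\psi(x)\le F_\psi\big(s_x,u(x),Qu(x)\big)\le F_\psi\big(s_x,p(x),Qu(x)\big)=T_\psi u_\psi(x),$$

and (4) applies. The last assertion follows from $\mu_\Psi(s_x,u(x))\le\mu_\Psi(s_x,p(x))$. ∎

### 3.4 From Shielded Policies to Plans and Back

**Definition 4.** A *plan from $s$* is a triple $(\pi,u,v)$, where $\pi$ is a policy from $s$ and $(u,v)$ is a certificate on $\mathcal M_\pi$. Its *root* is $(s,u(s))$ and its *worth* is $v(s)$. The *exact plan* of $\pi$ is $(\pi,p^\pi,\rho^\pi)$.

**Lemma 2 (Compactness).** *The plans from $s$ form a compact subset of*

$$\prod_{h\in H_s}\Big(\mathcal D(A(s_h))\times[0,1]^{\mathcal{PF}}\times[0,1]\Big).$$

*The root and the worth are continuous functions of the plan.*

*Proof.* The product is compact, and $u(s)$ and $v(s)$ are among its coordinates. Fix $h$. The quantities $r_\pi(h)$, $Q_\pi u(h)$ and $Q_\pi v(h)$ are continuous in $(\pi,u,v)$. For the last two, the series converge uniformly, because their terms are bounded by the summable family $P(s'|s_h,a)$.

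By (F1), each inequality in (2) therefore bounds a coordinate from above by an upper semicontinuous function. Such an inequality defines a closed set, and the plans are the intersection of these sets. ∎

The next lemma turns a shielded policy into a plan, with no loss of reward.

**Lemma 3 (From policies to plans).** *For every policy $\tau$ and state $x$ of $\hat{\mathcal M}_V$, there is a plan $(\pi,u,v)$ with root $x$ and worth $\hat{\mathcal R}(\tau,x)$. If $\tau$ is deterministic, $\pi$ can be taken to be its projection from $x$.*

*Proof.* Let $\rho^\tau$ be the return in the chain of $\tau$, and let $\eta$ be a history of $\hat{\mathcal M}_V$ ending in $(s,\nu)$. Then $\rho^\tau(\eta)$ is the average, over $\alpha=(\delta,\Lambda)$ drawn from $\tau(\eta)$, of

$$R(s,\delta)+\gamma\,\mathbb E_{s,\delta}\big[\rho^\tau\big(\eta\,\alpha\,(s',\Lambda(a,s'))\big)\big].$$

Choose an available action for which this quantity is at least its average. If $\tau$ is deterministic, choose $\tau(\eta)$ itself. These choices form a deterministic policy. Let $\pi$ be its projection from $x$, with lifting $h\mapsto\hat h$.

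Let $u(h)$ be the counters of the last state of $\hat h$, and let $v(h)=\rho^\tau(\hat h)$. If $(\delta,\Lambda)$ is the action chosen at $\hat h$, then $\pi(h)=\delta$ and $u(has')=\Lambda(a,s')$. So the first inequality in (2) is exactly (1). The second holds by the choice of the action. ∎

In the other direction, we need to translate only one step. The *first move* of a policy $\pi$ from $s$ is the pair $(\delta,\Lambda)$ with

$$\delta=\pi(s),\qquad\Lambda(a,s')=p^\pi(sas').$$

**Lemma 4 (From plans to actions).** *Let $(\pi,u,v)$ be a plan from $s$, and let $(\delta,\Lambda)$ be the first move of $\pi$.*

*(i) For all $a$ and $s'$, we have $\Lambda(a,s')\in V_\Phi(s')$, and $(s',\Lambda(a,s'))$ is the root of a plan of worth at least $v(sas')$.*

*(ii) The pair $(\delta,\Lambda)$ satisfies (1) at $(s,u(s))$.*

*In particular, $V_\Phi$ is inductive.*

*Proof.* (i) The continuation $h\mapsto\pi(sah)$, for $h\in H_{s'}$, is a policy from $s'$. Its exact plan has root $(s',\Lambda(a,s'))$ and worth $\rho^\pi(sas')$. This worth is at least $v(sas')$ by Lemma 1.

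(ii) Lemma 1 gives $u(sas')\le\Lambda(a,s')$. By (2) and (F1),

$$u(s)\le F\big(s,u(s),Q_\pi u(s)\big)\le F\big(s,u(s),\mathbb E_{s,\delta}[\Lambda(a,s')]\big).$$

Finally, every state of $\hat{\mathcal M}_{V_\Phi}$ is the root of an exact plan. By (i) and (ii), the first move of its policy is an action at that state. ∎

## 4 The Shielding Algorithm

We now derive the guarantees of SC², and then compare the argument with the original one.

### 4.1 The Algorithm and Its Guarantees

**Algorithm SC² (HOB, Algorithm 1).**

1. Take $V=V_\Phi$.
2. Choose a deterministic policy $\tau$ and an initial state $x$ that maximize $\hat{\mathcal R}$ over all policies and initial states of $\hat{\mathcal M}_V$.
3. Return the projection of $\tau$ from $x$.

Theorems 1, 2 and 3 below give Theorems 5, 6 and 7 of HOB, respectively. As there, optimality concerns the algorithm with its steps carried out exactly.

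**Theorem 1 (Safety of the output).** *Let $V$ be inductive, $\tau$ a deterministic policy of $\hat{\mathcal M}_V$, and $x$ an initial state. The projection $\pi$ of $\tau$ from $x$ is safe, and $\mathcal R(\pi)\ge\hat{\mathcal R}(\tau,x)$.*

*Proof.* Lemma 3 gives a certificate $(u,v)$ on $\mathcal M_\pi$ with $\mu_\Phi(s_0,u(s_0))=1$ and $v(s_0)=\hat{\mathcal R}(\tau,x)$. Apply Lemma 1. ∎

In particular, there is no initial state when $\Pi_\Phi$ is empty. We now turn to the main theorem.

**Theorem 2 (Optimality).** *Let $V$ be $V_\Phi$, or any inductive family containing it.*

*(i) There is a deterministic memoryless policy $\sigma$ of $\hat{\mathcal M}_V$ such that $\hat{\mathcal R}(\sigma,x)\ge\hat{\mathcal R}(\tau,x)$ for all policies $\tau$ and all states $x$.*

*(ii) If $\Pi_\Phi\neq\emptyset$, the maximum in step 2 is attained by $\sigma$ and some initial state. Every output $\pi^*$ of the algorithm is safe and satisfies*

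$$\mathcal R(\pi^*)=\max_{\pi\in\Pi_\Phi}\mathcal R(\pi).$$

*Proof.* (i) Let $x=(s,\nu)$ be a state. Since $V$ is inductive, $\hat{\mathcal M}_V$ has a policy, so Lemma 3 gives a plan with root $x$. By Lemma 2, the plans with root $x$ have a greatest worth $J(x)$. Lemma 3 also gives

$$\hat{\mathcal R}(\tau,x)\le J(x)\quad\text{for every policy }\tau.\tag{5}$$

For each $x$, choose a plan $(\pi,u,v)$ with root $x$ and worth $J(x)$, and let $\sigma(x)=(\delta,\Lambda)$ be the first move of $\pi$. By Lemma 4 and $V\supseteq V_\Phi$, this is an action at $x$. By (2) and Lemma 4(i),

$$J(x)=v(s)\le R(s,\delta)+\gamma\,\mathbb E_{s,\delta}[v(sas')]\le R(s,\delta)+\gamma\,\mathbb E_{s,\delta}\big[J(s',\Lambda(a,s'))\big].$$

Together with (1), this says that the counters and $J$ form a certificate on the chain that $\sigma$ induces on the states of $\hat{\mathcal M}_V$, taken with the discrete $\sigma$-algebra. Lemma 1 gives $J(x)\le\hat{\mathcal R}(\sigma,x)$. By (5), equality holds and $\sigma$ is optimal from every state.

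(ii) Let $K$ be the set of plans from $s_0$ with $\mu_\Phi(s_0,u(s_0))=1$. It contains the exact plan of every safe policy, and it is compact by Lemma 2 and (F1). Let $(\pi,u,v)\in K$ have the greatest worth $m$. Then every safe policy has return at most $m$. By Lemma 1, $\pi$ is safe and has return at least $m$. Hence

$$m=\mathcal R(\pi)=\max_{\pi'\in\Pi_\Phi}\mathcal R(\pi').$$

The exact plan of $\pi$ has worth $m$, and its root $x^*$ is an initial state, so $J(x^*)\ge m$. Every plan rooted at an initial state $x$ lies in $K$, so $J(x)\le m$. By (i), the maximum in step 2 equals $m$ and is attained at $(\sigma,x^*)$. By Theorem 1, every output is safe and has return at least $m$, hence exactly $m$. ∎

The last guarantee covers the randomized policies used during training.

**Theorem 3 (Safety under sampling).** *Let $\tau$ be any policy of $\hat{\mathcal M}_V$. In the chain induced by $\tau$, every history $\eta$ ending in $(s,\nu)$ satisfies*

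$$\mu_\Psi(s,\nu)=1\ \Rightarrow\ \eta\models\Psi,\qquad\quad\nu_\psi\le p_\psi(\eta),$$

*for all state subformulas $\Psi$ and path subformulas $\psi$ of $\Phi$. If $\tau$ is memoryless, the same holds in the chain it induces on states.*

*Proof.* In either chain, let $u$ be the current counters. Every action satisfies (1). By (F3), averaging (1) over the action drawn by $\tau$ gives the first inequality in (2). Since $r\ge0$, the pair $(u,0)$ is a certificate. Apply Lemma 1. ∎

Theorem 7 of HOB is the case in which $\tau$ chooses, with fixed weights at each step, among the actions of finitely many memoryless shielded policies.

**Remark 2.** The Bellman operator of HOB takes downward closures, so one may prefer to use the downward closure of $V_\Phi$. Theorem 2 covers this choice once the states without an action are deleted. The remaining family contains $V_\Phi$. It is inductive because, by (F1), each $\Lambda(a,s')$ can be raised to an element of $V_\Phi(s')$ without breaking (1).

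### 4.2 Comparison with the Original Proof

| Task | HOB | This paper |
|---|---|---|
| Local inequalities imply the formula | Imported coherence theorem, proved again for mixtures (Thm. 7) | Lemma 1 |
| From the shield to $\mathcal M$ | Two projections through an intermediate MDP, with inductions on path laws and rewards (Thms. 1, 3, 4(i)) | Lemma 3, a one-step check |
| From $\mathcal M$ to the shield | Two liftings of whole policies, one with weighted sets of action histories as memory (Thms. 2, 4(ii)) | Lemma 4, a single move |
| Deterministic memoryless optimum | Bertsekas and Shreve (2007), Cor. 9.17.2 | Lemma 2, then Lemma 1 |

The last row also closes a gap. HOB assert that $\hat{\mathcal M}_V$ is a semicontinuous model in the sense of Bertsekas and Shreve. With bounded rewards this requires compact action sets, which can fail for $V_\Phi$ in the natural topology.

**Example 1.** Take the formula of the introduction. Let $s_0$ lead surely to a state $s$ with two actions. One leads to a safe absorbing state, and the other to an unsafe absorbing state. Suppose the first is played with probability $t$. The inner and outer path formulas then have probabilities $(t,t)$ at $s$ if $t\ge0.6$, and $(t,0)$ otherwise.

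Thus $(0.6,0)$ is a limit point of $V_\Phi(s)$ that does not belong to it. At the state $(s_0,(0,0))$, every element of $V_\Phi(s)$ may be promised, so the action set is not closed.

Plans avoid this difficulty because they may promise less than they deliver. In the example, $(s,(0.6,0))$ is the root of a plan with $t=0.6$. We maximize over plans, and Lemma 4 then returns to exact probabilities.

## 5 Conclusion

The safety and optimality guarantees of SC² follow from one fact: the true probabilities and the true return form the greatest solution of the one-step inequalities (2). On the history tree, this fact makes projections safe and preserves their reward. On the chain of a randomized policy, it gives safety under sampling. Applied to the worth of the best plan, which exists by compactness, it gives a deterministic memoryless optimum.
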